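# Generalization Bounds for Sparse Semi-supervised Learning with Learned Conjugate Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse multi-view support vector machines (SVMs) attach a conjugate variable to each unlabeled example and discard the examples whose variables vanish. These variables are learned from the labels. For this reason, the existing Rademacher analysis credits the unlabeled data only in the first iteration and returns to the supervised bound afterwards. We remove this restriction. We show that the first-iteration upper bound holds at the optimum, with the same constant, when it is evaluated at the learned variables. We also prove a second-order margin bound that holds simultaneously for all predictors, and hence for every iterate of any optimization algorithm. Its complexity term combines the learned first-iteration bound with a computable norm of the per-example gradients. Explicit examples show that the product of these two quantities is the right order of the error, and that the gain over any choice of weights fixed in advance can be arbitrarily large. The results extend to penalties that are convex in the squared disagreements.

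**Keywords:** semi-supervised learning, Fenchel-Legendre conjugate, multi-view regularization, Rademacher complexity, margin bound

## 1. Introduction

Semi-supervised methods use unlabeled examples to narrow the set of functions among which a small labeled sample must choose. When the inputs have two views, a standard way to do so is to penalize disagreement between the views (Sindhwani et al., 2005; Szedmak and Shawe-Taylor, 2007). A central theoretical task is to measure, from the observed data, how much this penalty helps. Mey and Loog (2019) survey results of this kind.

The sparse multi-view SVM of Sun and Shawe-Taylor (2010) uses a squared $\varepsilon$-insensitive penalty. Conjugation turns it into a weighted quadratic penalty, and training alternates between the predictor and the weight vector $z$. The statistical guarantee for this method involves a trace expression $\mathcal U(z)$, recalled in (4) below, which decreases as the weights increase.

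**Theorem 1 (Sun and Shawe-Taylor, 2010, Theorems 13 and 14)** *Suppose $z$ is fixed before the $\ell$ labeled examples are drawn. After one iteration, the predictor lies in a class $\mathcal G$ whose empirical Rademacher complexity satisfies*
$$\frac{\mathcal U(z)}{\sqrt2\,\ell}\le \hat R_\ell(\mathcal G)\le\frac{\mathcal U(z)}{\ell}.$$
*For later iterations the same holds with $\mathcal U(0)$ in place of $\mathcal U(z)$. For any class $\mathcal G$ independent of the labeled sample, with probability at least $1-\delta$, every member has error at most its average hinge loss plus $2\hat R_\ell(\mathcal G)+3\sqrt{\ln(2/\delta)/(2\ell)}$.*

The quantity $\mathcal U(0)$ does not involve the unlabeled data. The theorem therefore shows no benefit from these data for the sparse classifier that the method is designed to produce.

Related analyses do not close this gap. The trace formula originates with Rosenberg and Bartlett (2007). Sindhwani and Rosenberg (2008) localized it, and Sun (2013) added manifold terms, but all three treat a fixed quadratic regularizer. Uniform bounds for learned kernels (Cortes et al., 2010) pay for the whole family of kernels, which here includes $z=0$.

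Stability gives another route (Bousquet and Elisseeff, 2002; Bousquet et al., 2020). For bounded losses, the optimal generalization gap of a $\beta$-uniformly stable algorithm is now known to have order $\beta\ln(1/\delta)+\sqrt{\ln(1/\delta)/\ell}$ (Nguyen-Cung and Nguyen, 2026; Dewasurendra, 2026). However, $\beta$ is a worst case over samples and cannot reflect the weights learned on the observed one. The leave-one-out bounds of Jaakkola and Haussler (1999) and Zhang (2003) use observed dual coefficients, but they control the expected error and use a fixed norm. Hanneke and Kontorovich (2026) give a sharp high-probability bound for the hard-margin SVM, also in a fixed norm. Their theorem is not implied by ours, and its proof is the closest in technique to Section 3.

In this paper we show that the learned weights can themselves be used in the bound. If $\hat z$ is the weight vector at the optimum, the predictor lies in a class that is independent of the labeled sample and has complexity at most $\mathcal U(\hat z)/\ell$ (Theorem 8). We also go beyond the order of the Rademacher bound (Theorem 4). In the notation of Section 2, the complexity terms for the optimal predictor compare as follows.

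| Result | Complexity term | Uses unlabeled data |
|---|---|---|
| Theorem 1 | $2\,\mathcal U(0)/\ell$ | no |
| Theorem 8 | $2\,\mathcal U(\hat z)/\ell$ | yes |
| Corollary 5 | $5\kappa^2\,(\mathcal W(\hat z)/\ell)^2$ | yes |

Both $\mathcal U(\hat z)$ and $\mathcal W(\hat z)$ are at most $\mathcal U(0)$ and require only the labeled and the retained unlabeled examples. The factor $\kappa$ is observable, and it equals one when the views agree within $\varepsilon$ on the labeled sample.

Section 2 recalls the method and proves a monotonicity property of its conjugate variables. Section 3 gives the second-order margin bound, and Section 4 bounds the empirical Rademacher complexity. Section 5 examines the sharpness of the results on artificial distributions. Extensions are discussed in Section 6, and Section 7 concludes.

## 2. Sparse Multi-view SVMs

Let $\mathcal H=\mathcal H_1\times\mathcal H_2$ be the product of two reproducing kernel Hilbert spaces with kernels $k_1,k_2$. The labeled examples $(x_j,y_j)_{j=1}^{\ell}$, with $y_j\in\{\pm1\}$, are drawn independently from a distribution $\mathcal D$. The unlabeled examples $x_{\ell+1},\dots,x_{\ell+u}$ are fixed. If they are random and independent of the labeled sample, we condition on them. The kernels need not be bounded, and we make the usual measurability assumptions.

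Put
$$s(x)=(k_1(x,\cdot),k_2(x,\cdot)),\qquad a(x)=(k_1(x,\cdot),-k_2(x,\cdot)),$$
and write $s_i=s(x_i)$, $a_i=a(x_i)$. A pair $f=(f_1,f_2)$ predicts with $g_f(x)=\frac12\langle s(x),f\rangle$. Its disagreement at $x_i$ is $d_i(f)=\langle a_i,f\rangle$.

For $\gamma_n>0$ and $\gamma_v,\varepsilon\ge0$, problem (1) of Sun and Shawe-Taylor (2010) is
$$\min_{f\in\mathcal H}\ \sum_{j=1}^{\ell}L_j(f)+\Omega(f),\tag{1}$$
where
$$L_j(f)=\frac{(1-y_jf_1(x_j))_++(1-y_jf_2(x_j))_+}{2\ell}+\gamma_v(|d_j(f)|-\varepsilon)_+^2,$$
$$\Omega(f)=\gamma_n\|f\|^2+\gamma_v\sum_{i>\ell}(|d_i(f)|-\varepsilon)_+^2 .$$
As in their complexity analysis, there are no unpenalized bias terms. We denote the unique minimizer by $\hat f$.

### 2.1 Conjugate Variables and the Induced Norm

The function $t\mapsto(\sqrt t-\varepsilon)_+^2$ is convex. Its optimal conjugate variable at $t=d_i(f)^2$ is its derivative,
$$z_i(f)=\bigl(1-\varepsilon/|d_i(f)|\bigr)_+ .\tag{2}$$
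When $d_i(f)=0$, this is read as $0$ for $\varepsilon>0$ and as $1$ for $\varepsilon=0$. Let $z(f)=(z_i(f))_{i>\ell}$ and $\hat z=z(\hat f)$. The retained unlabeled examples are those with $\hat z_i>0$.

For $z\ge0$ define
$$N_z=\gamma_nI+\gamma_v\sum_{i>\ell}z_i\,a_i\otimes a_i,\qquad \|h\|_z^2=\langle h,N_zh\rangle,\qquad \|h\|_{z,*}^2=\langle h,N_z^{-1}h\rangle .$$
Differentiating $\Omega$ gives
$$\nabla\Omega(f)=2N_{z(f)}f.\tag{3}$$

Let $\tilde K(z)$ be the $\ell\times\ell$ matrix with entries $\langle s_j,N_z^{-1}s_{j'}\rangle$. For labeled indices $j,j'$ and unlabeled indices $i,i'$, set
$$\mathcal S_{jj'}=\frac{\langle s_j,s_{j'}\rangle}{\gamma_n},\qquad \Theta_{ii'}=\frac{\sqrt{z_iz_{i'}}\langle a_i,a_{i'}\rangle}{\gamma_n},\qquad \mathcal J_{ij}=\frac{\sqrt{z_i}\langle a_i,s_j\rangle}{\gamma_n}.$$
The Woodbury identity gives $\tilde K(z)=\mathcal S-\gamma_v\mathcal J^\top(I+\gamma_v\Theta)^{-1}\mathcal J$. The quantity in Theorem 1 is
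$$\mathcal U(z)^2=\sum_{j=1}^\ell\|s_j\|_{z,*}^2=\operatorname{tr}\mathcal S-\gamma_v\operatorname{tr}\bigl(\mathcal J^\top(I+\gamma_v\Theta)^{-1}\mathcal J\bigr).\tag{4}$$
We also use
$$\mathcal W(z)^2=\frac12\sum_{j=1}^{\ell}\bigl(\|s_j\|_{z,*}^2+\|a_j\|_{z,*}^2\bigr).$$
Since $N_z\succeq\gamma_nI$ and $\|a_j\|=\|s_j\|$, both $\mathcal U(z)$ and $\mathcal W(z)$ are at most $\mathcal U(0)$.

### 2.2 Monotonicity Property

The following lemma compares the norms induced by two different predictors. The algebra behind (6) is familiar from the theory of the $p$-Laplacian (Lindqvist, 2019).

**Lemma 2** *Let $f,h\in\mathcal H$, $z=z(f)$ and $z'=z(h)$. Then*
$$\|f\|_{z'}^2+\|h\|_z^2\le\|f\|_z^2+\|h\|_{z'}^2,\tag{5}$$
$$\|f-h\|_z^2+\|f-h\|_{z'}^2\le\langle\nabla\Omega(f)-\nabla\Omega(h),f-h\rangle.\tag{6}$$

**Proof** We have $2\langle N_zf,f-h\rangle-\|f-h\|_z^2=\|f\|_z^2-\|h\|_z^2$, and likewise with $(f,z)$ and $(h,z')$ exchanged. By (3), the right side minus the left side is therefore the same in (5) and (6). It equals
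$$\gamma_v\sum_{i>\ell}(z_i-z_i')\bigl(d_i(f)^2-d_i(h)^2\bigr).$$
Each summand is nonnegative because (2) is nondecreasing in $d_i^2$. ■

### 2.3 Per-example Gradients

For any $f\in\mathcal H$, define
$$\mathcal A(f)^2=\min_{v_j\in\partial L_j(f)}\Bigl\{\sum_{j=1}^{\ell}\|v_j\|_{z(f),*}^2+\Bigl\|\nabla\Omega(f)+\sum_{j=1}^\ell v_j\Bigr\|_{z(f),*}^2\Bigr\}.\tag{7}$$
This is a quadratic program in at most $2\ell$ bounded variables, and any feasible choice gives an upper bound. The last term measures the failure of optimality. If $f$ solves the weighted subproblem of Sun and Shawe-Taylor with weights $z^0$, the vector in that term can be taken to be
$$2\gamma_v\sum_{i=1}^{\ell+u}(z_i(f)-z_i^0)\,d_i(f)\,a_i .$$

**Lemma 3** *Let $\kappa=1+4\ell\gamma_v\max_{j\le\ell}(|d_j(\hat f)|-\varepsilon)_+$. Then*
$$\|\hat f\|_{\hat z}^2\le\frac12,\qquad \mathcal A(\hat f)^2\le\frac{\kappa^2\,\mathcal W(\hat z)^2}{2\ell^2},\qquad \kappa\le1+4\ell\sqrt{\gamma_v}.$$

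**Proof** Optimality provides $v_j\in\partial L_j(\hat f)$ with $2N_{\hat z}\hat f+\sum_jv_j=0$. By convexity,
$$2\|\hat f\|_{\hat z}^2=\sum_j\langle v_j,0-\hat f\rangle\le\sum_j\bigl(L_j(0)-L_j(\hat f)\bigr)=1-\sum_jL_j(\hat f).$$
This proves the first claim. It also gives $\gamma_v(|d_j(\hat f)|-\varepsilon)_+^2\le1$, which proves the third.

Each $v_j$ has the form $(c_1k_1(x_j,\cdot),c_2k_2(x_j,\cdot))$ with $|c_1|,|c_2|\le\kappa/(2\ell)$. Thus $v_j=\frac{c_1+c_2}2s_j+\frac{c_1-c_2}2a_j$, and the absolute values of these two coefficients sum to $\max(|c_1|,|c_2|)$. Hence
$$\|v_j\|_{\hat z,*}^2\le\frac{\kappa^2}{4\ell^2}\bigl(\|s_j\|_{\hat z,*}^2+\|a_j\|_{\hat z,*}^2\bigr).$$
Summing over $j$ proves the second claim. ■

Sun and Shawe-Taylor divide $\gamma_v$ by $\ell+u$ in their experiments. Under this normalization, $\kappa\to1$ as $u\to\infty$. For the parameters and full unlabeled sets in their Sections 6.1 and 6.2, Lemma 3 gives $\kappa<1.7$.

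## 3. Generalization Error

Let $\varphi(t)=\min\{1,(1-t)_+\}$ be the ramp loss, and put
$$\operatorname{err}(f)=P_{\mathcal D}\bigl(yg_f(x)\le0\bigr),\qquad \widehat{\operatorname{err}}(f)=\frac1\ell\sum_{j=1}^\ell\varphi\bigl(y_jg_f(x_j)\bigr).$$
By convexity of the hinge loss, $\widehat{\operatorname{err}}(f)$ is at most the average hinge loss of the two views.

**Theorem 4** *Fix $\delta\in(0,1)$, $\eta\in(0,1]$ and $\theta>0$. With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies*
$$\operatorname{err}(f)\le(1+\eta)\bigl[\widehat{\operatorname{err}}(f)+B(f)\bigr]+\frac{12\ln(2/\delta)}{\eta\ell},\tag{8}$$
*where*
$$B(f)=\frac52\Bigl(\theta\,\frac{\mathcal U(z(f))^2}{\ell^2}+\frac{\mathcal A(f)^2}{\theta}\Bigr).$$

Because the bound is uniform in $f$, it needs no assumption on the initialization, pruning rule, stopping rule or convergence of the algorithm. Taking $\theta=1/2$ and using Lemma 3 together with $\mathcal U^2\le2\mathcal W^2$ gives the following.

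**Corollary 5** *Fix $\delta\in(0,1)$ and $\eta\in(0,1]$. With probability at least $1-\delta$,*
$$\operatorname{err}(\hat f)\le(1+\eta)\Bigl[\widehat{\operatorname{err}}(\hat f)+\frac{5\kappa^2\,\mathcal W(\hat z)^2}{\ell^2}\Bigr]+\frac{12\ln(2/\delta)}{\eta\ell}.$$

Sections 3.1 to 3.4 prove Theorem 4. The difficulty is that each sample induces its own norm, and that norm is only known to be favorable on the sample itself. We consider all splits of a double sample on which the bound fails and average their norms. For a suitable distribution on these splits, the averaged norm controls both the training points and the held-out points.

### 3.1 Reduction to a Double Sample

Let $t=\ln(2/\delta)$. Draw independent examples $(x_{j,b},y_{j,b})$ for $j\le\ell$ and $b\in\{\pm1\}$. A vector $\sigma\in\{\pm1\}^\ell$ selects the training sample $(x_{j,\sigma_j},y_{j,\sigma_j})_{j\le\ell}$. A subscript $\sigma$ marks quantities computed on that sample.

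Let $\mathcal E$ be the set of $\sigma$ for which some $f$ satisfies
$$\widehat{\operatorname{err}}_{-\sigma}(f)>(1+\eta)\bigl[\widehat{\operatorname{err}}_\sigma(f)+B_\sigma(f)\bigr]+\frac{10.5\,t}{\eta\ell}.\tag{9}$$

Suppose that (8) fails on the sample selected by a given $\sigma$, and fix an $f$ for which it fails. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So, with conditional probability at least $1/2$,
$$\widehat{\operatorname{err}}_{-\sigma}(f)\ge\operatorname{err}(f)-1/\ell .$$
Since $1.5\,t/\eta\ge1.5\ln2>1$, inequality (9) then holds. Averaging over $\sigma$, the probability that (8) fails is at most $2\,\mathbb E|\mathcal E|/2^\ell$.

It suffices to prove that $|\mathcal E|<e^{-t}2^\ell$ for every double sample. We fix a double sample and assume the contrary.

### 3.2 A Balanced Distribution on the Splits

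Reducing correlations by conditioning and tilting, at a controlled cost in entropy, is a known principle (see Eldan, 2020). We need a version that also keeps the coordinates balanced. The coupling in part (iii) is the sequential coupling of Marton (1996).

**Lemma 6** *Let $\mathcal E\subseteq\{\pm1\}^\ell$ satisfy $|\mathcal E|\ge e^{-t}2^\ell$. There exist a random vector $\sigma$ with values in $\mathcal E$, a set $F\subseteq\{1,\dots,\ell\}$ and a number $H\ge0$ such that, with $n_0=\ell-|F|$,*
$$n_0/7+H/2\le t,$$
*and the following hold.*

*(i) For $j\notin F$, $\sigma_j$ is constant. For $j\in F$, it takes each value with probability at least $1/3$.*

*(ii) The covariance matrix of $\sigma$ is at most $2I$.*

*(iii) There is a uniform sign vector $(\omega_j)_{j\in F}$, coupled with $\sigma$, such that*
$$\sum_{j\in F}\mathbb E\bigl(\mathbb E[\sigma_j-\omega_j\mid\sigma]\bigr)^2\le4H.$$

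**Proof** Let $\pi$ be the uniform distribution on the cube. For a distribution $\nu$ on $\mathcal E$, let $m_\nu$ be its mean and $n(\nu)$ its number of constant coordinates. The functional
$$\Psi(\nu)=\tfrac14\|m_\nu\|^2+0.3\,n(\nu)-\mathrm{KL}(\nu\|\pi)$$
is upper semicontinuous on a compact simplex, so it has a maximizer $\mu$. Let $\sigma\sim\mu$, let $m=m_\mu$, and let $F$ be the set of nonconstant coordinates.

Every $\nu\ll\mu$ has $n(\nu)\ge n(\mu)$. Hence $\mu$ also maximizes $\frac14\|m_\nu\|^2-\mathrm{KL}(\nu\|\pi)$ among such $\nu$. The first-order condition says that $\ln(\mu(\sigma)/\pi(\sigma))-\frac12\langle m,\sigma\rangle$ is constant on the support of $\mu$. Consequently,
$$\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(\nu\|\mu)+\tfrac12\langle m,m_\nu-m\rangle .$$
The inequality $\Psi(\nu)\le\Psi(\mu)$ now becomes
$$\tfrac14\|m_\nu-m\|^2+0.3\bigl(n(\nu)-n(\mu)\bigr)\le\mathrm{KL}(\nu\|\mu)\qquad(\nu\ll\mu).\tag{10}$$

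For (i), let $p\in(0,1/2]$ be the probability of the less likely value of $\sigma_j$, where $j\in F$. Let $\nu$ be $\mu$ conditioned on the other value. The $j$th mean moves by $2p$, so (10) gives $0.3\le-\ln(1-p)-p^2$. The right side is increasing in $p$ and is below $0.295$ at $p=1/3$. Thus $p>1/3$.

For (ii), let $w$ be a unit eigenvector of the covariance matrix, with eigenvalue $\lambda$. For small $c$, take $\nu(\sigma)=(1+c\langle w,\sigma-m\rangle)\mu(\sigma)$. Then $m_\nu-m=c\lambda w$ and $\mathrm{KL}(\nu\|\mu)=c^2\lambda/2+O(c^3)$. Letting $c\to0$ in (10) gives $\lambda\le2$.

Next, set $H=\mathrm{KL}(\mu\|\pi)-n_0\ln2$ and $c_j=\mathbb E[\sigma_j\mid\sigma_1,\dots,\sigma_{j-1}]$. The chain rule, Pinsker's inequality and Jensen's inequality give
$$H\ge\frac12\sum_{j\in F}\mathbb Ec_j^2\ge\frac12\sum_{j\in F}m_j^2.\tag{11}$$
Comparing $\mu$ with the uniform distribution on $\mathcal E$, we obtain
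$$-t\le\Psi(\mu)\le(0.55-\ln2)\,n_0-H/2\le-n_0/7-H/2 .$$

For (iii), obtain $\omega_j$ by flipping $\sigma_j$ with probability $q_j=(c_j\sigma_j)_+/(1+|c_j|)$, using fresh randomness for each $j$. Condition on the earlier coordinates of $\sigma$ and $\omega$. If $c_j=0$, then $\omega_j=\sigma_j$ is uniform. Otherwise, the more likely value of $\sigma_j$ has probability $(1+|c_j|)/2$ and survives with probability $1/(1+|c_j|)$, while the other value is never flipped. So $\omega_j$ is conditionally uniform in both cases.

Finally, $\mathbb E[\sigma_j-\omega_j\mid\sigma]=2q_j\sigma_j$ and
$$\mathbb Eq_j^2=\mathbb E\frac{c_j^2}{2(1+|c_j|)}\le\frac12\mathbb Ec_j^2 .$$
Together with (11), this proves (iii). ■

### 3.3 Averaging the Learned Norms

In Sections 3.3 and 3.4, expectations refer to the distribution in Lemma 6. For each $\sigma\in\mathcal E$, choose $f_\sigma$ satisfying (9) and subgradients $v_j(\sigma)$ attaining the minimum in (7). Write
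$$z_\sigma=z(f_\sigma),\qquad \zeta_\sigma=\nabla\Omega(f_\sigma)+\sum_jv_j(\sigma).$$
Let $\tau$ be an independent copy of $\sigma$, and define
$$\bar z=\mathbb Ez_\sigma,\qquad \bar f=N_{\bar z}^{-1}\,\mathbb E[N_{z_\sigma}f_\sigma],\qquad Q=\mathbb E\|f_\sigma-f_\tau\|_{z_\tau}^2,$$
$$\bar{\mathcal U}^2=\mathbb E\,\mathcal U_\sigma(z_\sigma)^2,\qquad\bar{\mathcal A}^2=\mathbb E\,\mathcal A_\sigma(f_\sigma)^2 .$$

**Lemma 7** *With $s_{j,b}=s(x_{j,b})$, we have*
$$\sum_{j\in F}\sum_{b=\pm1}\|s_{j,b}\|_{\bar z,*}^2\le9\,\bar{\mathcal U}^2,\qquad \mathbb E\|f_\sigma-\bar f\|_{\bar z}^2\le Q\le\frac{11}2\bar{\mathcal A}^2 .$$

**Proof** Since $N_{\bar z}=\mathbb EN_{z_\sigma}$, every random vector $w_\sigma$ in $\mathcal H$ satisfies
$$\|\mathbb Ew_\sigma\|_{\bar z,*}^2=\sup_h\mathbb E\bigl[2\langle w_\sigma,h\rangle-\|h\|_{z_\sigma}^2\bigr]\le\mathbb E\|w_\sigma\|_{z_\sigma,*}^2.\tag{12}$$
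For $j\in F$, let $p_j(b)=P(\sigma_j=b)\ge1/3$. Apply (12) to $w_\sigma=\mathbf 1\{\sigma_j=b\}\,s_{j,b}/p_j(b)$ and sum over $j$ and $b$. This gives the first claim.

The definition of $\bar f$ gives $\mathbb E[N_{z_\tau}(\bar f-f_\tau)]=0$. Expanding around $\bar f$,
$$Q=\mathbb E\|f_\sigma-\bar f\|_{\bar z}^2+\mathbb E\|\bar f-f_\tau\|_{z_\tau}^2\ge\mathbb E\|f_\sigma-\bar f\|_{\bar z}^2 .$$

It remains to bound $Q$. For random vectors write $\operatorname{Cov}(X,Y)=\mathbb E\langle X-\mathbb EX,Y\rangle$. Averaging (6) over $f_\sigma$ and $f_\tau$ gives
$$Q\le\operatorname{Cov}(\nabla\Omega(f_\sigma),f_\sigma)=\operatorname{Cov}(\zeta_\sigma,f_\sigma)-\sum_j\operatorname{Cov}(v_j,f_\sigma).\tag{13}$$
Hanneke and Kontorovich (2026) similarly average the optimality conditions to control the variance of hard-margin solutions in a fixed norm.

By the Cauchy-Schwarz inequality,
$$\operatorname{Cov}(\zeta_\sigma,f_\sigma)=\mathbb E\langle\zeta_\tau,f_\tau-f_\sigma\rangle\le\bigl(\mathbb E\|\zeta_\sigma\|_{z_\sigma,*}^2\bigr)^{1/2}\sqrt Q.\tag{14}$$

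Conditionally on $\sigma_j$, the vector $v_j$ is a subgradient at $f_\sigma$ of one fixed convex function. Subdifferentials are monotone, so the conditional covariance of $v_j$ and $f_\sigma$ is nonnegative. Therefore
$$\operatorname{Cov}(v_j,f_\sigma)\ge\operatorname{Cov}\bigl(\mathbb E[v_j\mid\sigma_j],f_\sigma\bigr).$$
The right side vanishes for $j\notin F$. For $j\in F$, with $m_j=\mathbb E\sigma_j$,
$$\mathbb E[v_j\mid\sigma_j]-\mathbb Ev_j=(\sigma_j-m_j)w_j,\qquad\text{where } w_j=\mathbb E\Bigl[\frac{\sigma_jv_j}{2p_j(\sigma_j)}\Bigr].$$
By (12), $\|w_j\|_{\bar z,*}^2\le\frac94\mathbb E\|v_j\|_{z_\sigma,*}^2$. Lemma 6(ii) then gives
$$\mathbb E\Bigl\|\sum_{j\in F}(\sigma_j-m_j)w_j\Bigr\|_{\bar z,*}^2\le2\sum_{j\in F}\|w_j\|_{\bar z,*}^2\le\frac92\,\mathbb E\sum_j\|v_j\|_{z_\sigma,*}^2 .$$
It follows that
$$-\sum_j\operatorname{Cov}(v_j,f_\sigma)\le-\mathbb E\Bigl\langle\sum_{j\in F}(\sigma_j-m_j)w_j,\ f_\sigma-\bar f\Bigr\rangle\le\Bigl(\frac92\,\mathbb E\sum_j\|v_j\|_{z_\sigma,*}^2\Bigr)^{1/2}\sqrt Q.\tag{15}$$
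Substitute (14) and (15) into (13). One more application of Cauchy-Schwarz gives $Q\le\sqrt{1+9/2}\;\bar{\mathcal A}\sqrt Q$, as required. ■

### 3.4 Completing the Proof of Theorem 4

We use the contraction inequality in the following form (Meir and Zhang, 2003). If the $\chi_j$ are 1-Lipschitz, $\psi_j$ and $C$ are real functions on a set, and $\omega$ is a uniform sign vector, then
$$\mathbb E\sup_h\Bigl[\sum_j\omega_j\chi_j(\psi_j(h))-C(h)\Bigr]\le\mathbb E\sup_h\Bigl[\sum_j\omega_j\psi_j(h)-C(h)\Bigr].$$

Let $\varphi_{j,b}(f)=\varphi(y_{j,b}g_f(x_{j,b}))$ and $\Delta_j=\varphi_{j,-1}(f_\sigma)-\varphi_{j,1}(f_\sigma)$. Put $R=\mathbb E\,\widehat{\operatorname{err}}_\sigma(f_\sigma)$ and $R'=\mathbb E\,\widehat{\operatorname{err}}_{-\sigma}(f_\sigma)$. Since $|\Delta_j|\le1$,
$$\ell(R'-R)=\mathbb E\sum_j\sigma_j\Delta_j\le n_0+\mathbb E\sum_{j\in F}(\sigma_j-\omega_j)\Delta_j+\mathbb E\sum_{j\in F}\omega_j\Delta_j.\tag{16}$$
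We have $\mathbb E\sum_j\Delta_j^2\le\ell(R+R')$. By Lemma 6(iii), the middle term on the right is at most $2\sqrt{H\ell(R+R')}$.

For the last term, let $T_b=\sum_{j\in F}\|s_{j,b}\|_{\bar z,*}^2$. The difference $\varphi_{j,b}(\bar f+h)-\varphi_{j,b}(\bar f)$ is a 1-Lipschitz function of $\frac12\langle s_{j,b},h\rangle$. Since $\mathbb E\omega_j=0$, Lemma 7 and the contraction inequality give, for either sign and any $c>0$,
$$\pm\,\mathbb E\sum_{j\in F}\omega_j\varphi_{j,b}(f_\sigma)\le cQ+\mathbb E\sup_h\Bigl[\frac12\Bigl\langle\sum_{j\in F}\omega_js_{j,b},h\Bigr\rangle-c\|h\|_{\bar z}^2\Bigr]=cQ+\frac{T_b}{16c}.$$
The infimum over $c$ is $\frac12\sqrt{T_bQ}$. Using Lemma 7 again,
$$\mathbb E\sum_{j\in F}\omega_j\Delta_j\le\frac12\sqrt{2(T_1+T_{-1})Q}\le\frac{\sqrt{99}}2\,\bar{\mathcal U}\bar{\mathcal A}\le5\,\bar{\mathcal U}\bar{\mathcal A}\le\ell\,\mathbb EB_\sigma(f_\sigma).$$

Set $\beta=\eta/(2+\eta)$. Since $2\sqrt{H\ell(R+R')}\le\beta\ell(R+R')+H/\beta$, inequality (16) yields
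$$(1-\beta)R'\le(1+\beta)R+\mathbb EB_\sigma(f_\sigma)+\frac{n_0+H/\beta}{\ell}.$$
By Lemma 6, $n_0+H/\beta\le n_0+3H/\eta\le7t/\eta$. Moreover, $(1+\beta)/(1-\beta)=1+\eta$ and $1/(1-\beta)=1+\eta/2\le3/2$. Hence
$$R'\le(1+\eta)\bigl[R+\mathbb EB_\sigma(f_\sigma)\bigr]+\frac{10.5\,t}{\eta\ell}.$$
This contradicts the expectation of (9), and Theorem 4 is proved. ■

### 3.5 Examining the Bound

The parameter $\theta$ can be chosen after seeing the data. Apply Theorem 4 for each integer $i$, with $\theta=2^i$ and confidence parameter $\delta/(2(|i|+2)^2)$. These parameters sum to less than $\delta$. When $\mathcal U(z(f))$ and $\mathcal A(f)$ are positive, take $i$ nearest to $\log_2\bigl(\ell\mathcal A(f)/\mathcal U(z(f))\bigr)$. This gives
$$\operatorname{err}(f)\le(1+\eta)\Bigl[\widehat{\operatorname{err}}(f)+6\,\frac{\mathcal U(z(f))}{\ell}\,\mathcal A(f)\Bigr]+\frac{12\ln\bigl(4(|i|+2)^2/\delta\bigr)}{\eta\ell}.\tag{17}$$
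Thus the learned first-iteration expression is multiplied by $\mathcal A(f)$. At the optimum, for bounded kernels, fixed $\gamma_n$ and bounded $\kappa$, this extra factor is $O(\ell^{-1/2})$.

The factor $1+\eta$ on the empirical loss can also be removed. When $\ln(2/\delta)\le\ell$, take $\eta=\sqrt{\ln(2/\delta)/\ell}$ in (8) and use $\widehat{\operatorname{err}}\le1$ to obtain
$$\operatorname{err}(f)\le\widehat{\operatorname{err}}(f)+2B(f)+13\sqrt{\ln(2/\delta)/\ell}.$$

## 4. Empirical Rademacher Complexity

We now strengthen the complexity statement of Theorem 1 directly. We keep its normalization,
$$\hat R_\ell(\mathcal G)=\mathbb E_\omega\sup_{g\in\mathcal G}\Bigl|\frac2\ell\sum_{j=1}^\ell\omega_jg(x_j)\Bigr|,$$
where $\omega$ is a uniform sign vector. For $\rho>0$ define
$$\mathcal C_\rho=\Bigl\{f:\ \gamma_n\|f\|^2+\gamma_v\sum_{i>\ell}|d_i(f)|\,(|d_i(f)|-\varepsilon)_+\le\rho\Bigr\},\qquad \mathcal G_\rho=\{g_f:f\in\mathcal C_\rho\}.$$
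These classes do not depend on the labeled sample. By (2), the constraint is $\|f\|_{z(f)}^2\le\rho$.

**Theorem 8** *For every labeled sample and every $h\in\mathcal C_\rho$, which may depend on that sample,*
$$\sqrt{\rho/2}\;\frac{\mathcal U(\mathbf 1)}{\ell}\le\hat R_\ell(\mathcal G_\rho)\le\sqrt{2\rho}\;\frac{\mathcal U(z(h))}{\ell}.\tag{18}$$
*In particular, the optimal predictor belongs to $\mathcal G=\mathcal G_{1/2}$, and*
$$\hat R_\ell(\mathcal G)\le\frac1\ell\sqrt{\operatorname{tr}\mathcal S-\gamma_v\operatorname{tr}\bigl(\mathcal J^\top(I+\gamma_v\Theta)^{-1}\mathcal J\bigr)},\tag{19}$$
*with $\mathcal J$ and $\Theta$ evaluated at the learned vector $\hat z$. If $\lambda_1,\dots,\lambda_\ell$ are the eigenvalues of $\tilde K(\hat z)$, then for every $r>0$,*
$$\hat R_\ell\Bigl(\Bigl\{g\in\mathcal G:\frac1\ell\sum_jg(x_j)^2\le r\Bigr\}\Bigr)\le\frac1\ell\Bigl(2\sum_{j=1}^{\ell}\min\{\lambda_j,4\ell r\}\Bigr)^{1/2}.\tag{20}$$

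**Proof** For $f,h\in\mathcal C_\rho$, inequality (5) gives $\|f\|_{z(h)}^2\le2\rho$. Since also $z_i(f)\le1$,
$$\{f:\|f\|_{\mathbf 1}^2\le\rho\}\subseteq\mathcal C_\rho\subseteq\{f:\|f\|_{z(h)}^2\le2\rho\}.\tag{21}$$
The predictors from an ellipsoid $\{\|f\|_z^2\le c\}$ have complexity
$$\frac{\sqrt c}{\ell}\,\mathbb E\Bigl\|\sum_j\omega_js_j\Bigr\|_{z,*}.$$
The second moment of this norm is $\mathcal U(z)^2$. Its first moment is at most $\mathcal U(z)$ by Jensen's inequality, and at least $\mathcal U(z)/\sqrt2$ by the Kahane-Khintchine inequality (Latała and Oleszkiewicz, 1994). This proves (18). Lemma 3 gives $\hat f\in\mathcal C_{1/2}$, so (19) follows with $h=\hat f$.

For (20), express the vector $(2g(x_j))_{j\le\ell}$ in an orthonormal eigenbasis of $\tilde K(\hat z)$, with coordinates $w_j$. By (21), $w_j=0$ when $\lambda_j=0$, and $\sum_{\lambda_j>0}w_j^2/\lambda_j\le1$. The localization gives $\sum_jw_j^2\le4\ell r$. Hence
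$$\sum_{\lambda_j>0}\frac{w_j^2}{\min\{\lambda_j,4\ell r\}}\le2 .$$
The coordinates of $\omega$ in this basis have second moment one. Cauchy-Schwarz and Jensen's inequality now give (20), as in the fixed-kernel argument of Mendelson (2002). ■

There is no price for learning $\hat z$ because, by (21), the ellipsoid generated by any one member contains the entire class. The labels only select which valid upper bound is reported. Bound (19) is strictly smaller than $\mathcal U(0)/\ell$ whenever $\gamma_v\mathcal J\ne0$.

## 5. Artificial Examples

We give two families of problems for which (1) can be solved exactly. Both use linear kernels on $\mathbf R^{M+1}$, with standard basis $e_0,\dots,e_M$. In both, $y$ is a uniform sign independent of the other random choices.

### 5.1 Sharpness of the Rate

At the optimum, (17) and (19) give a complexity term of order $(\mathcal U(\hat z)/\ell)\min\{1,\mathcal A(\hat f)\}$. The next result shows that this order is attained.

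**Theorem 9** *For every $\ell$ and all $r,\alpha\in[\ell^{-1/2},1]$, there is an instance of (1) for which, with probability at least $1/2$, the hinge loss of $\hat f$ is zero and*
$$\frac{\mathcal U(\hat z)}{\ell}\le8r,\qquad\mathcal A(\hat f)\le6\alpha,\qquad\operatorname{err}(\hat f)\ge\frac{r\alpha}{80}.$$

**Proof** Take
$$M=2\ell^2,\qquad \varepsilon=\tfrac12,\qquad \gamma_n=\tfrac1{16},\qquad \gamma_v=\frac{\alpha}{r\ell}\le1,\qquad b=(2\gamma_v)^{-1/2},\qquad p=\frac{r\alpha}{40}.$$
With probability $1-p$, the input is the common point $y(e_0,e_0)$. Otherwise it is a rare point $y(2e_0,\,be_i-3e_0)$, with $i$ uniform on $\{1,\dots,M\}$. The unlabeled examples are copies of $(e_0,e_0)$.

Let $n$ be the number of rare labeled examples. Markov's inequality gives $n\le r\alpha\ell/10$ with probability at least $3/4$. Their indices are distinct with probability at least $3/4$. Assume both events, and let $I$ be the set of these indices. Then $n\gamma_v\le\alpha^2/10$.

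Consider
$$f=\Bigl(e_0,\ e_0+\frac4b\sum_{i\in I}e_i\Bigr).$$
Its two margins are $(1,1)$ on common examples and $(2,1)$ on observed rare examples, so its hinge loss is zero. Choose
$$v_j=\gamma_v(2e_0,\ 3e_0-be_i)$$
for a rare example with index $i$, and
$$v_j=-\frac1{\ell-n}\Bigl(\bigl(\tfrac18+2n\gamma_v\bigr)e_0,\ \bigl(\tfrac18+3n\gamma_v\bigr)e_0\Bigr)$$
for a common example. The first is the gradient of the disagreement term. The second is a valid hinge subgradient because $\frac18+3n\gamma_v\le0.425<(\ell-n)/(2\ell)$. Since $\nabla\Omega(f)=f/8$ and $\gamma_vb=1/(2b)$, we have $\nabla\Omega(f)+\sum_jv_j=0$. Thus $f=\hat f$ and $\hat z=0$.

Direct calculation gives
$$\mathcal U(\hat z)^2=16\Bigl(2\ell+11n+\frac n{2\gamma_v}\Bigr)\le51r^2\ell^2,$$
$$\mathcal A(\hat f)^2\le16\Bigl(\frac1{2\ell}+13n\gamma_v^2+\frac{n\gamma_v}2\Bigr)\le30\alpha^2 .$$
Every unobserved rare point has $yg_{\hat f}(x)=-1/2$. Therefore $\operatorname{err}(\hat f)\ge p(1-\ell/M)\ge r\alpha/80$. ■

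For $\alpha=r$, this example has $\kappa\le3$ and $\mathcal W=\mathcal U$, so the square in Corollary 5 cannot be replaced by a higher power. For $\alpha=1$, the error is at least a constant multiple of $\mathcal U(\hat z)/\ell$. Hence the dependence on $\mathcal A$ in Theorem 4, and on $\kappa$ in Corollary 5, cannot be dropped.

### 5.2 Comparison with Fixed Weights

One might try to apply the fixed-weight theory to $\hat f$ by choosing $z$ in advance and using the observed radius $\|\hat f\|_z$. The resulting complexity term is $\|\hat f\|_z\,\mathcal U(z)/\ell$. It can be arbitrarily worse than ours, however $z$ is chosen.

**Theorem 10** *For every $\ell\ge4$ and $M\ge\ell^3$, there is an instance of (1) with $u=M$ and the following property. For each fixed $z\ge0$, with probability at least $1-2^{-\ell}-\ell^2/(2M)$, the solution has zero hinge loss, retains exactly $\ell$ unlabeled examples, and satisfies*
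$$\frac{\mathcal U(\hat z)}\ell\le\frac{10}{\sqrt\ell},\qquad\mathcal A(\hat f)\le\frac5{\sqrt\ell},\qquad\frac{\|\hat f\|_z\,\mathcal U(z)}{\ell}\ge\frac{\sqrt{2M}}{\ell^2}.$$

**Proof** In this proof we index the unlabeled examples by $i=1,\dots,M$. Put
$$p_i=\Bigl(1-\frac1\ell\Bigr)e_0+\frac{\sqrt M}{\ell}e_i,\qquad q_i=\frac{e_0+\sqrt M\,e_i}2 .$$
Labeled inputs are $y(p_i,p_i)$ with $i$ uniform. The $i$th unlabeled input is $(q_i,-q_i)$, so $a_i=(q_i,q_i)$. Take
$$\varepsilon=1,\qquad\gamma_n=\frac{1-2/\ell}{4(1-\ell/M)}\in\Bigl[\frac18,\frac14\Bigr],\qquad\gamma_v=\frac1{2\ell^2}-\frac{2\gamma_n}M\ge\frac1{4\ell^2}.$$

Except with probability at most $\ell^2/(2M)$, the labeled indices form a set $I$ of size $\ell$. Let
$$f=(w,w),\qquad w=e_0+M^{-1/2}\sum_{i\in I}e_i .$$
All labeled margins are $1$ and all labeled disagreements are $0$. The unlabeled disagreement is $2$ for $i\in I$ and $1$ otherwise. So $z_i(f)=1/2$ on $I$ and $z_i(f)=0$ elsewhere.

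For the labeled example with index $i$, choose $v_j=-(p_i,p_i)/(2\ell)$. The equation $\nabla\Omega(f)+\sum_jv_j=0$ reduces to
$$2\gamma_n+\ell\gamma_v=\frac12\Bigl(1-\frac1\ell\Bigr),\qquad\frac{2\gamma_n}M+\gamma_v=\frac1{2\ell^2}.$$
Both hold by construction, so $f=\hat f$.

For $i\in I$ we have
$$(p_i,p_i)=\frac2\ell a_i+\Bigl(1-\frac2\ell\Bigr)(e_0,e_0),\qquad \|a_i\|_{\hat z,*}^2\le\frac1{\gamma_v\hat z_i}\le8\ell^2,\qquad \|(e_0,e_0)\|_{\hat z,*}^2\le16 .$$
Hence $\|s_j\|_{\hat z,*}\le2\sqrt8+4<10$, which proves the two upper bounds.

Now fix $z$ and let $Z=\gamma_v\sum_iz_i$. Then $\|\hat f\|_z^2\ge2\gamma_n+Z$. At least half of the indices satisfy $\gamma_vz_i\le2Z/M$. Except with probability at most $2^{-\ell}$, some labeled example $j$ has such an index $i$. The vector $h=(e_i,e_i)/\sqrt M$ satisfies
$$|\langle s_j,h\rangle|=2/\ell,\qquad \|h\|_z^2\le2(\gamma_n+Z)/M .$$
Thus
$$\|\hat f\|_z^2\,\mathcal U(z)^2\ge(2\gamma_n+Z)\frac{\langle s_j,h\rangle^2}{\|h\|_z^2}\ge\frac{2M}{\ell^2}.\qquad■$$

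On this family, Theorem 4 certifies an error of order $\ln(2/\delta)/\ell$, uniformly in $M$. The fixed-weight term diverges as $M\to\infty$. So do $\mathcal U(0)$, the smallest eigenvalue of $\mathcal S$, and the radius-margin product $\|\hat f\|\max_j\|s_j\|$.

## 6. Extensions

### 6.1 General Convex Penalties

Let $a_1,\dots,a_q$ be any vectors in a Hilbert space, chosen independently of the labeled sample. Consider
$$\Omega(f)=\gamma_n\|f\|^2+\gamma_v\Phi(\mathbf t(f)),\qquad \mathbf t(f)=\bigl(\langle a_i,f\rangle^2\bigr)_{i\le q},$$
where $\Phi$ is convex, differentiable and nondecreasing in each coordinate. It need not be separable. Set $z(f)=\nabla\Phi(\mathbf t(f))$.

Equation (3) still holds. The difference computed in Lemma 2 becomes $\gamma_v\langle z(f)-z(h),\mathbf t(f)-\mathbf t(h)\rangle$, which is nonnegative by convexity. The proof of Theorem 4 uses the regularizer only through this lemma. It uses only two properties of $L_j$: it is continuous and convex, and it is determined by the $j$th example. Theorem 4 therefore holds, with the same constants, for all such losses and any predictor $g_f(x)=\frac12\langle s(x),f\rangle$. This includes any number of views.

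The upper bounds of Theorem 8 extend as well, with $\mathcal C_\rho=\{f:\|f\|_{z(f)}^2\le\rho\}$. The minimizer lies in $\mathcal C_{1/2}$ whenever the losses are nonnegative and $\sum_jL_j(0)\le1$.

### 6.2 Sparse Co-RLS and Sparse Laplacian SVMs

Sun and Shawe-Taylor (2010) propose two further sparse methods without a generalization analysis. Their sparse co-regularized least squares (Co-RLS) replaces the hinge loss by the squared loss. For labels in $\{\pm1\}$ it is covered directly by Section 6.1.

For their sparse Laplacian SVM with kernel $k$, take $s(x)=2k(x,\cdot)$ and one vector $k(x_i,\cdot)-k(x_{i'},\cdot)$ for each edge, with the edge weights included in $\Phi$. The bounds then depend only on the retained edges. This application requires the graph to be built on the unlabeled examples alone.

## 7. Conclusion

We have shown that the conjugate variables learned by a sparse multi-view SVM can be used to certify its generalization. At the optimum, the first-iteration Rademacher upper bound holds unchanged at the learned weights. A second-order margin bound covers every iterate, and its complexity term has the optimal worst-case order in the two observed quantities $\mathcal U$ and $\mathcal A$.

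The sharpness proved here is a worst-case statement: on a particular sample, the two sides of (18) can be far apart. We have not optimized the constants in Theorem 4 or evaluated the bounds on real data. Penalties that couple different labeled examples, such as graphs built on the entire sample, remain to be treated.
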